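# A Sharp Threshold for $l_1$ Regularized Temporal Difference Learning with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study feature selection for policy evaluation using the $l_1$ regularized temporal difference (TD) fixed point. The LARS-TD algorithm is guaranteed to find this point when the sample LSTD matrix is a P-matrix, which is impossible when features outnumber samples. We analyze that regime for $m$ independent transitions with jointly Gaussian, well-conditioned features and rewards, and $2m\le k\le\exp(m^{o(1)})$ features. If the population matrix is a P-matrix, then every nonzero fixed point of effective dimension at most $m$ behaves like a population fixed point with added Gaussian noise. For isotropic features with autoregressive dynamics, on-policy or off-policy, we find a sharp threshold $p_*$ on the number of selected features. It equals $m/(1+\gamma^2)$ when features are independent across states. With high probability, at most one fixed point lies below the threshold, LARS-TD finds it, and scalar equations give its error. Above the threshold, fixed points are nearly singular, and their expected number can be exponential.

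## 1. Introduction

We consider the problem of estimating a value function from $m$ sampled transitions and a much larger number $k$ of features. Kolter and Ng (2009) proposed adding an $l_1$ penalty to the projection step of Least-Squares Temporal Difference learning (LSTD), and gave a homotopy algorithm, LARS-TD, for the resulting fixed point. They proved it correct when all principal minors of the sample matrix $\tilde A$ are positive, that is, when $\tilde A$ is a P-matrix. They also reported that this condition caused no trouble in practice.

However, $\tilde A$ has rank at most $m$, so the condition fails in the very setting for which the method was designed. Moreover, $\tilde A$ is not symmetric, so the convexity arguments behind the exact theory of the Lasso do not apply. It is therefore unclear how many fixed points there are, how accurate they are, and how far LARS-TD can proceed.

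In this paper we study these questions for independent Gaussian samples. Our first result allows arbitrary well-conditioned covariances and dynamics. It describes the sample fixed points while assuming the P-matrix property only for the *population* matrix. Our second result is a sharp threshold $p_*$, proportional to $m$, for isotropic autoregressive features. LARS-TD is correct until it has selected almost $p_*$ features, even though $\tilde A$ has negative minors of order $o(m)$ when $k/m\to\infty$. The reason is that the supports of fixed points avoid those minors. Above $p_*$ we prove a loss of stability and an exponential expected count of fixed points. We do not prove that LARS-TD itself must halt there.

Section 2 reviews the fixed point and states our assumptions. Section 3 treats general Gaussian features, and Section 4 establishes the threshold. We discuss related work in Section 5 and conclude in Section 6.

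## 2. Background and Preliminaries

Given transitions $(s_i,r_i,s_i')$, a feature map $\phi$ and a discount $\gamma<1$, let $x_i=\phi(s_i)$ and $y_i=\phi(s_i)-\gamma\phi(s_i')$. Stack these into $X,Y\in\mathbb R^{m\times k}$ and the rewards into $R$. Define

$$\tilde A=X^TY,\qquad \tilde b=X^TR,\qquad e(w)=R-Yw,\qquad c(w)=X^Te(w).$$

A vector $w$ is a *fixed point at level* $\beta>0$ if $c(w)=\beta v$ for some $v\in\partial\|w\|_1$. The population quantities are

$$A=\mathbb E\,xy^T,\quad b=\mathbb E\,xr,\quad \Sigma=\mathbb E\,xx^T,\quad \Sigma^y=\mathbb E\,yy^T,\quad \nu(w)^2=\mathbb E(r-y\cdot w)^2.$$

We assume the following throughout.

- The $(x_i,y_i,r_i)$ are i.i.d. centered Gaussian vectors whose covariance has eigenvalues in $[1/K,K]$, with $K$ fixed.
- $A$ is a P-matrix.
- $m\to\infty$, $k\ge2m$, and $\ell:=\log k=m^{o(1)}$.

A quantity is *negligible* if it is eventually smaller than every power of $1/k$. The constant $C$ may change from line to line and depends only on fixed parameters. We write $\asymp$ for equality up to such constants, $|\cdot|$ for the Euclidean norm, and $(m)_p=m!/(m-p)!$.

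Standard bounds on the singular values and column norms of $X$ show that, outside a negligible event,

$$|e|/C\le\|X^Te\|_\infty\le C\sqrt m\,|e|\quad\text{for all }e\in\mathbb R^m.\tag{1}$$

### 2.1. Review of LARS-TD

The fixed points with support $I$ and signs $s$ lie on the line $w_I=\tilde A_{II}^{-1}(\tilde b_I-\beta s_I)$. A *breakpoint* is a fixed point at which $c_j=\beta s_j$ for some $j\notin I$ and $s_j=\pm1$. We then put $J=I\cup\{j\}$.

Almost surely, when $|I|\le m-2$, the index $j$ is unique and the tie does not persist along the line. Indeed, either exception would confine at most $m$ entries of $\tilde b$ to a proper subspace determined by $X,Y$, whereas $R$ has a density given $X,Y$.

Let $c_j^I(\beta)$ be the $j$th correlation along the line of $I$. On the line of $J$, elimination gives

$$w_j=\big(c^I_j(\beta)-\beta s_j\big)\det\tilde A_{II}/\det\tilde A_{JJ}.$$

If the two minors have the same sign, the two feasible segments lie on opposite sides of the breakpoint. The fixed points then locally form a graph over $\beta$, and we call the breakpoint *regular*. LARS-TD starts from $w=0$, $\beta=\|\tilde b\|_\infty$ and follows segments downward in $\beta$. It is correct as long as the breakpoints it meets are regular.

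## 3. Regularized Fixed Points with Gaussian Features

For $\tau,t>0$ and $Z\sim N(0,\Sigma)$, let $(w_{\tau,t},v_{\tau,t})$ solve the noisy population equation

$$b-Aw+\tau Z=tv,\qquad v\in\partial\|w\|_1.\tag{2}$$

In terms of $v$, this is an affine variational inequality on a box with the P-matrix $A^{-1}$. It therefore has exactly one solution (Facchinei & Pang, 2003). Define the *effective dimension* of a support $I$ by

$$d(I)=\operatorname{tr}\big(A_{II}^{-1}\Sigma_{II}A_{II}^{-T}\Sigma^y_{II}\big).$$

The next theorem says that whatever is very unlikely for (2) does not happen to the sample fixed points.

**Theorem 3.1** *Fix $\beta>0$ and jointly measurable sets $\mathcal E_{\tau,t}$ such that $\Pr[(w_{\tau,t},v_{\tau,t})\in\mathcal E_{\tau,t}]\le\delta$ for all $\tau,t$. Except with probability $k^C\delta$ plus a negligible term, every nonzero fixed point $w$ at level $\beta$ with $d(I)\le m$ satisfies $(w,c(w)/\beta)\notin\mathcal E_{\tau,t}$ for some*

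$$\tau=(1+O(1/k))\frac{\nu(w)}{\sqrt m},\qquad t=(1+O(m^{-1/3}))\frac{\beta}{m-|I|}.$$

For example, under on-policy sampling $A+A^T\succeq2(1-\gamma)\Sigma$. Then $A$ is automatically a P-matrix, and $w_{\tau,t}$ is $C\tau$-Lipschitz in $Z$. Gaussian concentration gives $f(w)=\mathbb Ef(w_{\tau,t})+O(\nu(w)m^{-1/3})$ for any given $O(1)$-Lipschitz $f$, such as the root mean square distance to the population LSTD value function.

On-policy we also have $\Sigma^y=A+A^T-(1-\gamma^2)\Sigma$. After whitening $\Sigma_{II}$,

$$d(I)=2\operatorname{tr}A_{II}^{-1}-(1-\gamma^2)\|A_{II}^{-1}\|_F^2\le|I|/(1-\gamma^2).$$

So the theorem covers all on-policy supports of size up to $(1-\gamma^2)m$.

### 3.1. Counting fixed points

For a given $w$, write $\nu=\nu(w)$ and $g=b-Aw$, and set

$$u=\frac{|e|}{\nu\sqrt m},\quad\tau=\frac\nu{\sqrt m},\quad t=\frac\beta{mu},\quad\theta=\frac t\tau=\frac\beta{|e|},\quad Z=\frac c{|e|}-\frac g\tau .$$

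With these definitions the sample equation $c=\beta v$ is exactly (2). By (1), in upper bounds we need only count points with $1/C\le\theta\le C\sqrt m$.

Let $p_w(c,u)$ be the density of $(c(w),u)$. Condition on $X,Y$ and change variables from $\tilde b_I$ to $w_I$. The expected number of fixed points with support $I$, signs $s$ and a property $\mathcal E$ is then

$$\int p_w(c,u)\,\mathbb E\big[|\det\tilde A_{II}|\,1_{\mathcal E}\mid w,c,u\big]\,dw_I\,dc_{I^c}\,du.\tag{3}$$

Here $c_I=\beta s_I$, and the integral runs over $w_I$ with signs $s_I$ and $\|c_{I^c}\|_\infty\le\beta$. This is the Kac–Rice formula.

Let $\pi_{\tau,t}(w,c)$ be the density of $(w_{\tau,t},\beta v_{\tau,t})$ in the same coordinates. Let $h_n(u)=m^nu^{n-1}\exp(-mu)/(n-1)!$ be the gamma density, and put

$$\omega=\frac{g^T\Sigma^{-1}g}{\nu^2},\qquad\chi=\frac{Z^T\Sigma^{-1}g}{\nu\sqrt m}+1-u.$$

The covariance bounds give $0\le\omega\le1-1/C$.

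**Lemma 3.2** *If $p=|I|\le(1-1/C)m$, then*

$$(m)_p\det(A_{II})\,p_w(c,u)\asymp h_{m-p}(u)\exp\Big(-\frac{m\chi^2}{2(1-\omega)}\Big)\pi_{\tau,t}(w,c).$$

**Proof** The entries of $e$ are i.i.d. $N(0,\nu^2)$, so $u$ has density $\asymp\sqrt m\,u^{m-1}\exp(m(1-u^2)/2)$. Given $e$, the vector $c/|e|$ is Gaussian with mean $ug/\tau$ and covariance $\Sigma-gg^T/\nu^2$. Its deviation from the mean is $Z+(1-u)g/\tau$. By the Sherman–Morrison formula, the quadratic form in its density is

$$Z^T\Sigma^{-1}Z+m\chi^2/(1-\omega)-m(1-u)^2.$$

Let $n_\Sigma$ be the $N(0,\Sigma)$ density. Since $|e|=mu\tau$,

$$p_w(c,u)\asymp\sqrt m\,u^{m-1}\exp\Big(m(1-u)-\frac{m\chi^2}{2(1-\omega)}\Big)(mu\tau)^{-k}n_\Sigma(Z).$$

Changing variables in (2) gives $\pi_{\tau,t}=\det(A_{II})(mu)^p(mu\tau)^{-k}n_\Sigma(Z)$. Divide and apply Stirling's formula. □

To describe the conditioning in (3), rotate $\mathbb R^m$ so that $e$ lies along the first axis. This leaves $\tilde A$ unchanged. Rows $2,\dots,m$ are then i.i.d. samples conditioned to have zero TD error. The first row is independent of them, with $x_1=c/|e|$ and TD error $|e|$.

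**Lemma 3.3** *If $|J|=p<m$ and $\theta\le C\sqrt m$, then*

$$\mathbb E\big[(\det\tilde A_{JJ})^2\mid w,c,u\big]\le(k+u)^C\big((m)_p\det A_{JJ}\big)^2\sum_{j=0}^p\Big(\frac{d(J)-p}{m-p}\Big)^j.$$

*The same bound holds if a unit vector is added to $y_1$.*

**Proof** First omit the conditioning. Regressing $y_J$ on $x_J$ and whitening shows that $\det\tilde A_{JJ}/\det A_{JJ}$ has the law of $\det(\hat X^T(\hat X+\Xi\Omega^{1/2}))$. Here $\hat X,\Xi$ are independent standard Gaussian $m\times p$ matrices, and $\Omega$ is diagonal with trace $d(J)-p$.

With $\Gamma=\hat X^T\hat X$, this equals $\det(\Gamma)^{1/2}\det(\Gamma^{1/2}+G\Omega^{1/2})$ for an independent standard Gaussian $p\times p$ matrix $G$. Expanding by columns gives

$$\mathbb E_G\det(\Gamma^{1/2}+G\Omega^{1/2})^2=\sum_S|S|!\,\det\Omega_{SS}\,\det\Gamma_{S^cS^c}.\tag{4}$$

Gram–Schmidt writes $\det\Gamma$ as a product of independent chi-squares. Hence, for $|S|=j$,

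$$\mathbb E[\det\Gamma\det\Gamma_{S^cS^c}]=(m)_p(m+2)_{p-j}\le(m+2)^2(m)_p^2(m-p)^{-j}.$$

Also $j!\sum_{|S|=j}\det\Omega_{SS}\le(\operatorname{tr}\Omega)^j$. This proves the unconditional bound.

Now write $[X_J,Y_J]$ as a standard Gaussian $m\times2p$ matrix times a fixed matrix, choosing coordinates so that only the first column is correlated with $e$. The conditioning changes only the first row and column. The other entries remain standard Gaussian and independent of these.

By Cauchy–Binet, the determinant has degree at most four in the $O(m)$ changed entries. For any such polynomial $P$, Hermite expansion and Cauchy–Schwarz give $P(\xi)^2\le(m+|\xi|)^C\,\mathbb EP^2$, with the expectation under the standard Gaussian law. The changed entries have conditional moments of each fixed order at most $(k+u)^C$, also after shifting $y_1$. Averaging proves the lemma. □

**Proof of Theorem 3.1** The covariance bounds give $\Omega\succeq\mathrm{Id}/C$. So $d(I)\le m$ implies $|I|\le(1-1/C)m$, and the sum in Lemma 3.3 is at most $m$.

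Round $\tau=\nu(w)/\sqrt m$ up to a power of $1+1/k$. Since $\tau Z$ is determined by $(w,c,u)$, the density $\pi_{\tau,t}$ is at most three times its rounded version. For given $u$, only $O(k\log m)$ rounded values are compatible with the range of $\theta$. Applying Cauchy–Schwarz and both lemmas to (3), the expected number of fixed points with property $\mathcal E$ is at most

$$\sum_p\int(k+u)^Ch_{m-p}(u)\sum_\tau\mathbb E_{\tau,t}\Big[\exp(-m\chi^2/2)\Pr(\mathcal E\mid w,c,u)^{1/2}\Big]du.\tag{5}$$

Here $\mathbb E_{\tau,t}$ is expectation under (2), restricted to solutions with $|I|=p$ for which $\nu(w)/\sqrt m$ rounds to $\tau$.

By the gamma tail bound, the region $|u-1+p/m|>m^{-1/3}$ contributes negligibly. The property of belonging to $\mathcal E_{\tau,t}$ contributes at most $k^C\delta$. Markov's inequality finishes the proof. □

## 4. Correctness of LARS-TD without P-matrices

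We now take isotropic features. A state consists of features $x$ and a hidden part $\xi$. The next features are $\rho x+\varsigma_1\xi+\varsigma_2\xi'$, where $\xi'$ is transition noise and $\gamma\rho<1$. In the data, $x,\xi,\xi'$ are independent $N(0,\mathrm{Id})$ vectors. The feature distribution is stationary when $\rho^2+\varsigma_1^2+\varsigma_2^2=1$, but we do not assume this. The value function is $x\cdot w^*$.

Dividing $y$ and $r$ by $1-\gamma\rho$, which only rescales $\beta$, we obtain

$$y=x-\kappa_1\xi-\kappa_2\xi',\qquad r=(x-\kappa_1\xi)\cdot w^*+N(0,\sigma^2),\qquad\kappa_i=\frac{\gamma\varsigma_i}{1-\gamma\rho}.$$

The reward noise is independent. The parameters $\kappa_1,\kappa_2$ and $\sigma>0$ are fixed, with $\kappa^2:=\kappa_1^2+\kappa_2^2>0$. The vector $w^*$ is arbitrary subject to $|w^*|\le C$.

Put $a_1=1+\kappa_1^2$, $a_2=\kappa_2^2$ and $a=1+\kappa^2$. Then $A=\Sigma=\mathrm{Id}$, $b=w^*$, and

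$$\nu(w)^2=\sigma^2+a_1|w-w^*|^2+a_2|w|^2,\qquad d(I)=a|I|.$$

The threshold is $p_*=m/a$. If features are i.i.d. across states, then $\rho=0$ and $p_*=m/(1+\gamma^2)$.

Equation (2) now reduces to soft thresholding. For $\nu,\theta>0$, let $\mu=\sqrt m\,w^*/\nu$ and $\hat w_j=\operatorname{sign}(\mu_j+Z_j)(|\mu_j+Z_j|-\theta)_+$. Define

$$\bar\alpha=\frac{\mathbb E|\operatorname{supp}\hat w|}m,\qquad\mathcal R=\frac{\mathbb E|\hat w-\mu|^2}m,\qquad\mathcal G=\frac{\sigma^2}{\nu^2}+a_1\mathcal R+a_2\frac{\mathbb E|\hat w|^2}m.$$

**Theorem 4.1** *In this model, fix $\varepsilon\in(0,1)$. The following hold outside a negligible event.*

1. *LARS-TD reaches $(1-\varepsilon)p_*$ active features, and all its steps up to that point are correct.*
2. *Simultaneously for all $\beta\le m^2$, at most one fixed point has at most $(1-\varepsilon)p_*$ nonzero entries. If there is one, LARS-TD returns it.*
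3. *For a level $\beta$ chosen in advance, such a fixed point, if nonzero, has $\sigma_{\min}(\tilde A_{II})\ge m^{1-o(1)}$. Moreover, for some $(\nu,\theta)$ with $\mathcal G=1$,*

$$\beta=(1+o(1))\sqrt m\,\theta\nu(1-\bar\alpha),\qquad|I|/m=\bar\alpha+o(1),\qquad|w-w^*|^2=\nu^2\mathcal R+o(1).$$

The range $\beta\le m^2$ includes the whole run of LARS-TD, since $\|\tilde b\|_\infty=O(m)$.

### 4.1. The scalar equations

Let $F$ and $f$ be the standard normal distribution function and density, and let $\psi(\lambda)=\lambda F(\lambda)+f(\lambda)$. Write $\langle\cdot\rangle$ for $1/m$ times the sum over the $2k$ numbers $\lambda=\pm\mu_j-\theta$. Then $\bar\alpha=\langle F\rangle$. Define

$$P=\theta\langle f\rangle,\quad B=\langle(\lambda+\theta)f\rangle,\quad U=\theta\langle\psi\rangle,\quad Q=\langle\lambda\psi\rangle,\quad H=\theta^2\bar\alpha-P,$$

$$\varrho=\frac1m\sum_j\mu_j^2\Pr(\hat w_j=0),\qquad L=1-a\bar\alpha+a_1B,\qquad T=a_1H-a_2U.$$

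Gaussian integration gives

$$\mathcal R=H-B+\bar\alpha+\varrho,\qquad\mathbb E|\hat w|^2/m=Q+\bar\alpha,\qquad\mu\cdot\mathbb E\hat w/m=Q+U.$$

The last quantity lies in $[0,|w^*|^2/\nu^2]$.

**Lemma 4.2**

*(a) We have $B\ge0$ and $\mathcal M:=LP-T(P-B)\ge P(1-\mathcal G)$.*

*(b) The curve $\mathcal G=1$ is the graph of a smooth function $\nu(\theta)$ on an interval $(\theta_0,\infty)$. Along it $\bar\alpha$ is nonincreasing, and $\theta\nu$ is increasing wherever $a\bar\alpha<1$.*

*(c) If $\mathcal G=1+o(1)$ and $a\bar\alpha\le1-1/C$, then $\nu\asymp1$. Multiplying $\nu$ by $1+o(1)$ then reaches the curve, and changes $\bar\alpha$ and $\mathcal R$ by $o(1)$.*

**Proof** (a) Coordinate $j$ contributes to $mB$ the nonnegative amount

$$\mu_j\big(f(\mu_j-\theta)-f(\mu_j+\theta)\big)=\mu_j\int_{-\theta}^\theta(\mu_j-y)f(y-\mu_j)\,dy\le\mu_j^2\Pr(\hat w_j=0).$$

Thus $0\le B\le\varrho$, and so $a_1H+a_2Q\le\mathcal G-a\bar\alpha$.

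The ratio $\psi(\lambda)/f(\lambda)=\int_0^\infty y\exp(\lambda y-y^2/2)\,dy$ is increasing. Chebyshev's association inequality gives $\langle\lambda f\rangle\langle\psi\rangle\le\langle f\rangle\langle\lambda\psi\rangle$, that is, $(B-P)U\le PQ$. Hence

$$\mathcal M\ge P(1-a\bar\alpha-a_1H-a_2Q)+a_1B\theta^2\bar\alpha\ge P(1-\mathcal G).$$

(b) Let $N=\sigma^2/\nu^2+a_1\varrho+a_2(Q+U)>0$. Differentiation gives

$$\nu\partial_\nu\bar\alpha=-B,\quad\theta\partial_\theta\bar\alpha=-P,\quad\nu\partial_\nu\mathcal R=-2\varrho,\quad\nu\partial_\nu\mathcal G=-2N,\quad\theta\partial_\theta\mathcal G=2T.$$

So $\mathcal G$ decreases in $\nu$ from infinity to $\mathcal G_\infty(\theta)=a(k/m)\mathbb E(|Z_1|-\theta)_+^2$. The curve is therefore defined for $\theta>\theta_0$, where $\mathcal G_\infty(\theta_0)=1$. On the curve $N+T=L$, whence

$$\frac{d\log(\theta\nu)}{d\log\theta}=\frac LN,\qquad\frac{d\bar\alpha}{d\log\theta}=-\frac{\mathcal M}N\le0.$$

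(c) Both $\mathcal R$ and $\mathbb E|\hat w|^2/m$ are at most $\bar\alpha+|w^*|^2/\nu^2$. Thus $\sigma^2/\nu^2\le\mathcal G\le a\bar\alpha+C/\nu^2$, and $\nu\asymp1$. For such $\nu$ we have $N\ge1/C$ and $B\le\varrho\le C$. The derivatives in (b) give the claim. □

### 4.2. The sign of the active minor

**Lemma 4.3** *Let $X_0,\Xi$ be independent standard Gaussian $(m-1)\times q$ matrices, with $q\le(1-1/C)p_*$. Outside a negligible event, $\tilde A_0=X_0^T(X_0-\kappa\Xi)$ has positive determinant and $\|\tilde A_0^{-1}\|\le C/m$.*

**Proof** Write $\tilde A_0=M(M-\kappa G)$, where $M=(X_0^TX_0)^{1/2}$ and $G$ is an independent standard Gaussian $q\times q$ matrix. We discard negligible events as we go.

The singular values of $M$ are $\asymp\sqrt m$. Each diagonal entry of $M^{-2}$ is the reciprocal of a chi-square with $m-q$ degrees of freedom. Hence $\kappa^2\operatorname{tr}M^{-2}\le1-1/C$.

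Fix $M$ and $\lambda\in[0,\kappa]$. For independent standard Gaussian vectors $g,h$, Gordon's min–max inequality (Gordon, 1988; Thrampoulidis et al., 2015) gives

$$\Pr\big[\sigma_{\min}(M-\lambda G)<x\big]\le2\Pr\Big[\min_{|v|=1}\big(|Mv+\lambda g|+\lambda h\cdot v\big)\le x\Big].$$

Gaussian concentration shows that $\lambda|M^{-1}g|$ and $\lambda|M^{-1}h|$ are at most $1-1/C$, and that $|h^TM^{-1}g|\le m^{1/4}$. For $y=Mv+\lambda g$ we then have $|y|\ge\sqrt m/C$ and

$$\lambda h\cdot v=\lambda(M^{-1}h)\cdot y-\lambda^2h^TM^{-1}g\ge-(1-1/C)|y|-\kappa^2m^{1/4}.$$

Hence $\sigma_{\min}(M-\lambda G)\ge\sqrt m/C$. A grid of spacing $1/m$ and the bound $\|G\|\le3\sqrt m$ extend this to all $\lambda\in[0,\kappa]$. The determinant is positive at $\lambda=0$ and never vanishes. □

Now condition on $(w,c,u)$, and let $J$ be a set on which $|c_j|=\beta$. Put $\alpha=|J|/m$ and

$$D=\frac{(w^*-w)_J}\nu,\quad W=\frac{w_J}\nu,\quad V=a_1D-a_2W,\quad z=\frac{Z_J}{\sqrt m},\quad S=\frac{\theta s_J}{\sqrt m}=D+z.$$

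Both $|D|$ and $|V|$ are at most $C$. Gaussian regression shows that rows $2,\dots,m$ have $\mathbb E\,x_Jy_J^T=\mathrm{Id}-DV^T$. In the first row, $x_{1,J}=\sqrt m\,S$. The vector $y_{1,J}$ has covariance at most $\kappa^2\mathrm{Id}$ and mean

$$\sqrt m\,\Big(z+V-\frac\chi{1-\omega}(V-D)\Big).$$

Split $\mathbb R^J$ into $\mathcal U=\operatorname{span}(D,V,S)$ and its complement, which has dimension $q\ge|J|-3$. Let $X_{\mathcal U},Y_{\mathcal U}$ and $X_0,Y_0$ be the corresponding blocks of rows $2,\dots,m$. The pair $(X_0,Y_0)$ is unaffected by the conditioning and is independent of the rest. In the first row, $x_{1,0}=0$ and $y_{1,0}\sim N(0,\kappa^2\mathrm{Id})$.

With $\tilde A_0=X_0^TY_0$ and the rank-$q$ projector $\Pi=Y_0\tilde A_0^{-1}X_0^T$, we have $\det\tilde A_{JJ}=\det\tilde A_0\det\mathcal S$, where

$$\mathcal S=x_{1,\mathcal U}\big(y_{1,\mathcal U}^T-y_{1,0}^T\tilde A_0^{-1}X_0^TY_{\mathcal U}\big)+X_{\mathcal U}^T(\mathrm{Id}-\Pi)Y_{\mathcal U}.\tag{6}$$

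**Proof of Theorem 4.1** We count fixed points at one given level, and breakpoints at all levels $\beta\le m^2$, with $|I|\le(1-\varepsilon/2)p_*$.

*Step 1: the count extends to breakpoints.* Change variables from $\tilde b_J$ to $(w_I,\beta)$. This replaces the determinant in (3) by $\det[\tilde A_{JI},s_J]$. Since $x_{1,J}=\theta s_J$, this is $1/\theta$ times the change in $\det\tilde A_{JJ}$ caused by adding the $j$th unit vector to $y_1$. Lemma 3.3 therefore bounds it.

The density $\pi_{\tau,t}$ is a product, and its $j$th factor at $c_j=\pm\beta$ is $f(Z_j)\theta/\beta$. Hence (5) holds with $Z_j$ pinned, an extra weight $f(Z_j)$, a sum over $(j,s_j)$, and an integral $d\beta/\beta$. Since $u/C\le\beta\le m^2$, that integral costs a factor $O(\log m+|\log u|)$.

*Step 2: all counted points are typical.* Call $(w,c,u)$ *typical* if the following hold:

- $|u-1+|I|/m|\le m^{-1/3}$ and $|\chi|\le m^{-1/3}$;
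- $\|Z\|_\infty\le\ell$;
- with $\hat w=w/\tau$, the sums over $j\in I$ of $1$, $s_jZ_j$, $Z_j^2$, $Z_j\hat w_j$, $|\hat w_j|$, $\hat w_j^2$ and $\mu_j\hat w_j$ are within $m^{2/3}$ of their means under (2).

We use the rounded $\tau$ here. This changes $D,W,z,S$ only by a factor $1+O(1/k)$.

Under (2) we may assume $\bar\alpha\le2$, since otherwise $|I|\le m$ has negligible probability. Also $|\mu|^2\le Cm$. On $|Z_j|\le\ell$, each summand varies by at most $C\ell^2(1+|\mu_j|)$. When $|\mu_j|\le1$, it is bounded by $C\ell^2$ and vanishes unless $j$ is active. The total variance is thus at most $C\ell^4m$.

Bernstein's inequality makes deviations of $m^{2/3}/2$ negligible. Pinning a coordinate with $|Z_j|\le\ell$ moves each sum by at most $m^{1/2+o(1)}$, and larger pinned values have negligible weight. By (5), the expected number of atypical points is negligible.

At a typical point, the definition of $\nu(w)$ gives $\mathcal G=1+O(m^{-1/3})$. Also $\beta=\sqrt m\,\theta\nu u$. Lemma 4.2(c) now gives $\nu\asymp1$ and the three equations of part 3, at breakpoints as well as at the given level.

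*Step 3: typical points have positive minors.* Let $J$ be $I$, or $I\cup\{j\}$ at a breakpoint. We discard events of negligible conditional probability.

Lemma 4.3 gives $\det\tilde A_0>0$ and $\|\Pi\|\le C$. In (6), the vector $y_{1,0}^T\tilde A_0^{-1}X_0^TY_{\mathcal U}$ is Gaussian with bounded variance. The last term is a Gaussian quadratic form with mean $(m-1-q)(\mathrm{Id}-DV^T)$. Since $|S|,|z|\le C\ell$, the Hanson–Wright inequality gives

$$\mathcal S/m=(1-\alpha)(\mathrm{Id}-DV^T)+S(z+V)^T+O(\ell m^{-1/3}).$$

Expanding this rank-two update and using $S=D+z$, we get $\det(\mathcal S/m)=(1-\alpha)^{\dim\mathcal U-1}\mathcal D+o(1)$, where

$$\mathcal D=(1+z\cdot V)(1-\alpha+S\cdot z)-(S\cdot V)(|z|^2-\alpha).$$

If $\theta>\ell^2$, then $\theta^2\alpha=|S|^2\le2+2\alpha\ell^2$. This forces $\alpha=o(1)$ and $|z|=o(1)$, so $\mathcal D=1+o(1)$.

If $\theta\le\ell^2$, typicality gives, up to errors $m^{-1/3+o(1)}$,

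$$S\cdot z=P,\quad|z|^2-\alpha=P-B,\quad z\cdot W=\bar\alpha,\quad S\cdot W=U.$$

It follows that $1+z\cdot V=L$ and $S\cdot V=T$ to the same accuracy. All these quantities are $m^{o(1)}$. By Lemma 4.2(a),

$$\mathcal D=L(1-\bar\alpha)+\mathcal M+o(1)\ge(1-a\bar\alpha)(1-\bar\alpha)-o(1)\ge1/C.$$

Thus $\det\tilde A_{JJ}>0$, and block inversion gives $\|\tilde A_{JJ}^{-1}\|\le\ell^C/m$. By (5), these conclusions hold at all counted points outside a negligible event. This completes part 3, and shows that all counted breakpoints are regular.

*Step 4: the path.* LARS-TD cannot reach $\beta=0$ with fewer than $m$ features. By (1) this would force $R\in\operatorname{range}(Y_I)$, which has probability zero. Part 1 follows.

For part 2, take a fixed point with $|I|\le(1-\varepsilon)p_*$ and follow its branch toward larger $\beta$. Suppose its support grows to within one of $(1-\varepsilon/2)p_*$. Then the branch contains breakpoints at levels $\beta_1<\beta_2$ with $a\alpha_1=1-\varepsilon+o(1)$ and $a\alpha_2=1-\varepsilon/2+o(1)$.

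By Lemma 4.2(b), the associated points on the curve have $\theta_1>\theta_2$ and $\theta_1\nu_1\ge\theta_2\nu_2$. Hence

$$\beta_1/\beta_2\ge(1+o(1))(1-\alpha_1)/(1-\alpha_2)>1,$$

a contradiction. So the branch reaches $\beta=m^2$ through regular breakpoints.

Now apply Step 2 at the level $m^2$. A nonzero typical point has $\beta=\sqrt m\,\theta\nu u=O(m)$, so the branch must be at $w=0$ there. It is therefore the branch followed by LARS-TD. □

### 4.3. Negative minors and the loss of stability

Theorem 4.1 cannot be deduced from a P-matrix condition, even one restricted to the support sizes that LARS-TD visits.

**Proposition 4.4** *In the model of this section, if $k/m\to\infty$, then with probability tending to one $\tilde A$ has a negative principal minor of order $O(m/\log(k/m))$.*

**Proof** Let $h=\sqrt{\log(k/m)}/C$. With probability tending to one, at least $m$ features have $x_{1j}\in[h,2h]$ and $y_{1j}\in[-2h,-h]$. Let $I$ consist of the first $\lceil4m/h^2\rceil=o(m)$ of them.

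The other samples are independent of $I$. Their contribution $A'$ to $\tilde A_{II}$ therefore satisfies $\|A'/m-\mathrm{Id}\|=o(1)$. Then $y_{1,I}^TA'^{-1}x_{1,I}\le-3$, and

$$\det\tilde A_{II}=(1+y_{1,I}^TA'^{-1}x_{1,I})\det A'<0.\qquad\square$$

We finally show that $p_*$ is a true threshold.

**Theorem 4.5** *In the model of this section:*

1. *Fix $\varepsilon>0$ and choose $\beta$ in advance. Outside a negligible event, every fixed point with $(1+\varepsilon)p_*\le|I|\le(1-\varepsilon)m$ has $\sigma_{\min}(\tilde A_{II})\le Cm^{0.99}$.*
2. *Fix $\alpha$ with $1/a<\alpha<\min\{1,3/(2a)\}$. There are levels $\beta=\beta_m$ at which the expected number of fixed points with $|I|=(\alpha+o(1))m$ is at least $\exp(m/C)$.*

**Lemma 4.6** *Let $\Gamma\succ0$ be $q\times q$, let $G$ be standard Gaussian, and put $\Theta=\Gamma^{1/2}-\kappa G$ and $\Lambda_j=\kappa^{2j}j!\sum_{|S|=j}\det\Gamma_{S^cS^c}$.*

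*(a) $\mathbb E|\det\Theta|\ge\exp(-Cq^{2/3})\max_j\Lambda_j^{1/2}$.*

*(b) Suppose the maximum is attained at some $j\ge q/C$. For large $q$, except with probability $\exp(-q^{1.2})$, the matrix $\Theta$ has at least four singular values below $q^{0.49}$.*

**Proof** The function $F_\delta=\sum_i\log\max(\sigma_i(\Theta),\delta\sqrt q)$ is $(\kappa/\delta)$-Lipschitz in $G$. Hence

$$\log\mathbb E\exp(2F_\delta)\le2\mathbb EF_\delta+C/\delta^2.\tag{7}$$

Let $\sigma_{(i)}$ be the $i$th smallest singular value. For $i\ge4$, delete $n=\lfloor i/2\rfloor$ columns. For the remaining matrix, the sum of inverse squared singular values equals the sum of inverse squared distances from each column to the span of the others. Each such distance is the norm of a shifted Gaussian in dimension $n+1$, so the sum has mean at most $q/(\kappa^2(n-1))$.

Interlacing gives $\mathbb E\sigma_{(i)}^{-2}\le Cq/i^2$. The same identity without deletions gives $\mathbb E\sigma_{(1)}^{-1/2}\le Cq$. By Jensen's inequality, for $\delta\le1$,

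$$\mathbb EF_\delta-\mathbb E\log|\det\Theta|\le C\log q+\sum_{i\ge4}\log(1+C\delta^2q^2/i^2)\le C(\log q+\delta q).\tag{8}$$

By (4), $\mathbb E(\det\Theta)^2=\sum_j\Lambda_j$. Part (a) follows from (7), (8) and Jensen's inequality at $\delta_0=q^{-1/3}$.

For (b), take $\delta=q^{-0.01}$. The column expansion behind (4) shows that the sum of the squared minors of order $q-n$ has mean

$$\sum_j\Lambda_j\binom jn\frac1{\kappa^{2n}n!}.$$

That sum of squares is at most $\binom qn\exp(2F_\delta)(\delta^2q)^{-n}$. Take $n$ to be a small constant times $\delta^2q$. Then $\mathbb E\exp(2F_\delta)\ge\exp(n)\max_j\Lambda_j$.

Together with (7) and (8), this gives $\mathbb E(F_\delta-F_{\delta_0})\ge q^{0.98}/C$. The difference is $Cq^{1/3}$-Lipschitz, so it exceeds half its mean except with probability $\exp(-q^{1.2})$. Only singular values below $\delta\sqrt q$ contribute to it, each by at most $\log q$. □

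**Proof of Theorem 4.5** Write $\tilde A_0=\Gamma^{1/2}\Theta$, with $\Gamma=X_0^TX_0$.

*Part 1.* For a large constant $C_0$, consider $\sum_i\kappa^2\min(\sigma_i(X_0)^{-2},C_0/m)$. Its median is $(1+o(1))\kappa^2q/(m-q)\ge1+1/C$, and it is $O(1/m)$-Lipschitz in $X_0$. Except with probability $\exp(-m^2/C)$, it therefore remains at least one after any $m/C$ terms are removed.

Now $\Lambda_j/(j!\det\Gamma)$ is the $j$th elementary symmetric polynomial of the numbers $\kappa^2\sigma_i(X_0)^{-2}$. It follows that $\Lambda_{j+1}\ge\Lambda_j$ for $j\le m/C$, so Lemma 4.6(b) applies.

For any constant $C_1$ there is a $C$ such that $\|X_0\|\le C\sqrt m$ except with probability $\exp(-C_1m)$. Then $|\tilde A_0v|\le Cm^{0.99}|v|$ on a four-dimensional subspace. Some nonzero vector in it is annihilated by the at most three remaining rows of $\tilde A_{II}$. So $\sigma_{\min}(\tilde A_{II})\le Cm^{0.99}$.

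For these support sizes, Lemma 3.3 adds a factor $\exp(O(m))$ to (5), independent of $C_1$. Taking $C_1$ large proves part 1.

*Part 2.* We first bound the conditional determinant from below, for $p=|I|=(\alpha+o(1))m$ and $\nu(w)\le C$. Under the conditioning, $(X_{\mathcal U},Y_{\mathcal U})$ is Gaussian with covariance at least $\mathrm{Id}/C$. As a polynomial in these variables, $\det\mathcal S$ has degree at most six.

Its leading coefficients are, up to sign, the minors of $\mathrm{Id}-\Pi$ of order $n=\dim\mathcal U$. The principal ones average to $\binom{m-1-q}n/\binom{m-1}n\ge1/C$. Equivalence of moments for Gaussian polynomials of bounded degree gives $\mathbb E[|\det\mathcal S|\mid X_0,Y_0]\ge1/C$.

Next apply Lemma 4.6(a), the AM–GM inequality in the definition of $\Lambda_j$, and Jensen's inequality. The logarithm of a chi-square with $i$ degrees of freedom has mean at least $\log i-C/i$. For $j$ a small constant times $m$, we obtain

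$$\frac{\mathbb E[|\det\tilde A_{II}|\mid w,c,u]}{(m)_p}\ge\exp(-o(m))\prod_{i<j}\Big(\frac{\kappa^2(p-i)}{m-p+1+i}\Big)^{1/2}\ge\exp(m/C).\tag{9}$$

It remains to show that the other factors in (3) have mass at least $\exp(-o(m))$. Whenever $\bar\alpha\le\alpha$, we have $\Pr(|Z_1|>\theta)\le\alpha m/k<1/2$. The function $\mathbb E[(|Z_1|-\theta)^2\mid|Z_1|>\theta]$ is decreasing, and is below $0.6$ at the median of $|Z_1|$. So $\bar\alpha\le\alpha$ implies $\mathcal G_\infty(\theta)\le0.6\,a\alpha\le0.9$.

Thus, along the curve, $\bar\alpha>\alpha$ near $\theta_0$, while $\bar\alpha\to0$ as $\theta\to\infty$. Choose a point $(\nu,\theta)$ on it with $\bar\alpha=\alpha$. Soft thresholding is 1-Lipschitz, so $1=\mathcal G\le0.9+C/\nu$ and $\nu\asymp1$. Also $\theta\le\ell$, since otherwise $\bar\alpha=o(1)$.

Keep $\theta$ fixed and let $\tau$ range over $(1\pm m^{-1/4})\nu/\sqrt m$. By the concentration in Step 2 and the bound $N\ge1/C$, the ratio $\nu(w_{\tau,\theta\tau})/(\tau\sqrt m)$ crosses one with probability $1-o(1)$. It is $k^C$-Lipschitz in $(\tau,t)$ when $\|Z\|_\infty\le\ell$.

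By Fubini's theorem there are a value $\tau$, and an interval of $t$ of length $k^{-C}$, on which the ratio is within $k^{-2}$ of one with probability at least $k^{-C}$. On this event, up to a negligible set,

$$\pi_{\nu(w)/\sqrt m,\,t}\ge\pi_{\tau,t}/C,\qquad\frac{|I|}m=\alpha+o(1),\qquad\frac{Z\cdot(w^*-w)}{\nu\sqrt m}=-\alpha+o(1).$$

For $|u-1+\alpha|\le1/m$, we then have $\chi=o(1)$ and $h_{m-p}(u)\ge\exp(-o(m))$. Insert these bounds and (9) into (3) using Lemma 3.2, and integrate over $\beta=mut\le m^2$. The integral is at least $\exp(m/C)$, so some level has the required expected count. □

## 5. Related Work

Several papers have studied the fixed point of Kolter and Ng (2009). Johns et al. (2010) express it as a linear complementarity problem, again relying on a sample P-matrix for uniqueness. Ghavamzadeh et al. (2011) bound its error at the states of an on-policy trajectory, where the empirical Bellman operator is a contraction. Independent transitions have no such property. Geist et al. (2012) avoid the difficulty by changing the estimator to a Dantzig selector, and Brellmann et al. (2024) obtain exact asymptotics for $l_2$ regularized LSTD with random features. We know of no earlier exact error formula or sharp threshold for the $l_1$ fixed point.

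Theorem 3.1 is closest to the exact theory of the Lasso (Bayati & Montanari, 2012; Miolane & Montanari, 2021; Celentano, Montanari & Wei, 2023). Equation (2) is a nonsymmetric form of the fixed-design model used there, and Lemma 4.2(b) extends a monotonicity result of Mousavi et al. (2013). Those analyses use a convex objective and take $k$ proportional to $m$. Ours needs no objective and allows $k$ to grow faster than any polynomial in $m$.

Transitions from one equilibrium to exponentially many, in expectation, are known for random non-gradient systems (Fyodorov & Khoruzhenko, 2016). Bunin (2017) predicted a related stability threshold for Lotka–Volterra equilibria, which also solve complementarity problems. Following a Kac–Rice conditioning with a Gaussian comparison inequality is an idea of Celentano, Fan and Mei (2023). Lemma 4.6 uses the truncated log-determinant method, as in Ben Arous et al. (2022), and the negative second moment identity of Tao and Vu (2010).

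## 6. Conclusion

For independent Gaussian samples, we described the $l_1$ regularized TD fixed points of effective dimension at most $m$, assuming the P-matrix property only of the population matrix. For isotropic autoregressive features, we showed that LARS-TD follows the only sparse branch up to an explicit support size, and that stability is lost beyond it. Two questions remain open: whether LARS-TD halts at that size with high probability, and whether the threshold persists for non-Gaussian features.
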